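\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cell}[1]{\begin{tabular}{@{}l@{}}#1\end{tabular}}

\title{Elementary Coupling Bounds for\\ Penalized Langevin Monte Carlo on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error made when a density $\pi\propto e^{-f}$ on a convex body $\cC\subset\R^d$ is replaced by the unconstrained density $\pi_\delta\propto e^{-f-S/\delta}$, where $S$ is the squared distance to $\cC$. The main theorem of G\"urb\"uzbalaban, Hu and Zhu bounds this error by $\bigO((\delta\log(1/\delta))^{1/8})$ in the 2-Wasserstein distance, by way of a transportation--entropy inequality. We give a proof in three short steps that uses only Markov's inequality, Fubini's theorem and one coupling: keep a sample if it is feasible, and redraw it otherwise. The proof works under weaker assumptions and gives the better rate $\bigO(\delta^{1/4})$. A refinement of the coupling gives the exact order $\delta^{1/2}$ in every $q$-Wasserstein distance with $1\le q<\infty$, with no smoothness of $f$ or of the boundary. Finally, we shorten the analysis of penalized Langevin dynamics for smooth non-convex $f$. The constraint set need not be regularized, and the iteration complexity $\tilde\bigO(d/\varepsilon^{10})$ in total variation becomes $\tilde\bigO(d/\varepsilon^{6})$ under the same convention on constants.
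\end{abstract}

\section{Introduction}

Let $\cC\subset\R^d$ be a convex body and let $f:\R^d\to\R$. We are interested in drawing samples from
\begin{equation}\label{eq:target}
\pi(x)=\frac1Z\,e^{-f(x)}\one_{\cC}(x),\qquad Z:=\int_{\cC}e^{-f(x)}dx .
\end{equation}
Posterior distributions of constrained parameters have this form. The Langevin algorithm does not apply to \eqref{eq:target} directly, because the density jumps at the boundary of $\cC$. One remedy is to allow infeasible points and charge for them. With $\rho(x):=\min_{c\in\cC}\|x-c\|$ and $S:=\rho^2$, one samples from
\begin{equation}\label{eq:penalized}
\pi_\delta(x)=\frac1{Z_\delta}\,e^{-f(x)-S(x)/\delta},\qquad Z_\delta:=\int_{\R^d}e^{-f(x)-S(x)/\delta}dx,
\end{equation}
for a small $\delta>0$. This method was analyzed by \citet{Brosse} for convex $f$, and by \citet{GHZ} for $f$ that may be non-convex.

Any guarantee for the method requires a bound on the distance from $\pi_\delta$ to $\pi$. The main theorem of \citet[Theorem~2.7]{GHZ} provides one. It states that if $f$ is continuous and
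\begin{equation}\label{eq:GHZ:assump}
\int_{\R^d}e^{\hat\alpha\|x-\hat x\|^2}e^{-f(x)-S(x)/\delta}dx<\infty
\qquad\text{for some $\hat\alpha>0$ and $\hat x\in\R^d$,}
\end{equation}
then, as $\delta\to0$,
\begin{equation}\label{eq:GHZ}
\W_2(\pi_\delta,\pi)=\bigO\left((\delta\log(1/\delta))^{1/8}\right).
\end{equation}
Their proof bounds the Kullback--Leibler (KL) divergence $D(\pi\|\pi_\delta)$ through three lemmas, cutting the exterior of $\cC$ at a level tuned to $\delta$. It then passes to $\W_2$ with the weighted Csisz\'ar--Kullback--Pinsker (W-CKP) inequality of \citet{BV}. The purpose of this paper is to give a direct proof.

\subsection{Our Approach and Contributions}

Since the penalty vanishes on $\cC$, the target $\pi$ is $\pi_\delta$ conditioned on $\cC$. Hence only the mass outside $\cC$ has to be moved, and one can write down how to move it. This leads to the following results.

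\begin{itemize}
\item We prove \eqref{eq:GHZ} in the stronger form $\W_2(\pi_\delta,\pi)=\bigO(\delta^{1/4})$ (Theorem~\ref{thm:main}). The whole proof consists of the three displays \eqref{eq:step1}--\eqref{eq:step3} and the sentences joining them. It involves no divergence, transportation inequality, transport map or tuned cutoff, and it depends on no other result of this or any other paper.

\item We show that $\W_q(\pi_\delta,\pi)$ has order exactly $\delta^{1/2}$ for every $1\le q<\infty$ (Theorem~\ref{thm:sharp}). This is not needed for \eqref{eq:GHZ}. It shows that explicit couplings also reach the sharper rates of more recent work. To our knowledge, this order was not previously known for $q\ge2$ and $d\ge 2$ on general convex bodies.

\item For smooth $f$, we deduce from the parallelogram law that $\pi_\delta$ is a bounded perturbation of a strongly log-concave measure, uniformly in $\delta$ (Lemma~\ref{lem:LSI}). This gives a short proof, and an improvement, of the complexity bound of \citet[Proposition~2.11]{GHZ} for penalized Langevin dynamics (Proposition~\ref{prop:PLD}).
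\end{itemize}
Table~\ref{tab} sets the two theorems beside the earlier bounds.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Result & Assump.\ on $f$ & Boundary & Metric & Rate & Method\\ \hline
\citet{Brosse} & Convex & Any & TV, $\W_1$ & $\delta^{1/2}$ & Steiner's formula\\ \hline
\cell{G\"urb\"uzbalaban\\ et al.\ (2024)} & Continuous, \eqref{eq:GHZ:assump} & Any & $\W_2$ & $(\delta\log\frac1\delta)^{1/8}$ & KL and W-CKP\\ \hline
\citet{YZY} & \cell{Continuous,\\ bounded below} & Any & $\W_2$, $d>2$ & $\delta^{1/4+1/(2d)}$ & \cell{Radial\\ transport map}\\ \hline
\citet{SCK} & \cell{$C^2$,\\ bounded below} & $C^2$ & TV, $\W_1$, $\W_2$ & $\delta^{1/2}$ & \cell{$\dot H^{-1}$ estimate,\\ Benamou--Brenier}\\ \hline
Theorem~\ref{thm:main} & Assumption~\ref{assump:f} & Any & \cell{TV\\ $\W_2$} & \cell{$\delta^{1/2}$\\ $\delta^{1/4}$} & Keep or redraw\\ \hline
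Theorem~\ref{thm:sharp} & Assumption~\ref{assump:f} & Any & $\W_q$, $q<\infty$ & $\delta^{1/2}$ & Shift along a path\\ \hline
\end{tabular}
\caption{Bounds on the distance between $\pi_\delta$ and $\pi$ for a convex body $\cC$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest precursor of Theorem~\ref{thm:main} is \citet[Propositions~4 and~5]{Brosse}, who obtain the rate $\delta^{1/2}$ in total variation (TV) and in $\W_1$ for convex $f$. The Fubini identity in \eqref{eq:step2} is their equation~(14). The dilation bound that we insert in it is standard, and it is also used in \citet[Lemma~2.4]{GHZ}. Our coupling is the classical maximal coupling, which underlies the comparison of Wasserstein distances with weighted total variation \citep[Theorem~6.15]{Villani}. None of these devices is new. Our observation is that, together with the identity \eqref{eq:step1}, they suffice for \eqref{eq:GHZ} in full generality.

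Two later papers improve the exponent in \eqref{eq:GHZ}. Both assume that $f$ is bounded below on $\R^d$, which \eqref{eq:GHZ:assump} does not imply. \citet{YZY} construct a radial transport map in polar coordinates. They obtain $\W_q=\bigO(\delta^{\min(1,\,1/d+1/q)/2})$, with an extra logarithmic factor when $1/d+1/q=1$. They also prove a lower bound of order $\delta^{1/2}$ under smoothness and a non-degeneracy condition. \citet[Proposition~2.11]{SCK} establish the exact order $\delta^{1/2}$ for $\W_2$ when $f$ and the boundary are $C^2$. They project the exterior mass to the boundary and control its redistribution in $\dot H^{-1}$.

The proof of Theorem~\ref{thm:sharp} replaces a long move of a small mass by short moves of the surrounding mass. The same mechanism is behind the comparison of $\W_2$ with $\dot H^{-1}$ \citep{Peyre}. The occupation measure in that proof is a variant of the traffic intensity of \citet{CJS}. We estimate it separately near the two ends of the path, as \citet{Santambrogio} does for transport densities.

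Obtaining a log-Sobolev inequality by bounded perturbation is the strategy of \citet{Ma} and \citet{GHZ}. To carry it out, \citet{GHZ} shrink $\cC$ to a strongly convex set, estimate the lost volume, use contraction properties of the projection onto such sets, and add a piecewise quadratic correction. The recent analysis of \citet{ADW} also relies on the shrunken set and on \eqref{eq:GHZ}. Lemma~\ref{lem:LSI} keeps the strategy and replaces this construction.

Appendix~\ref{sec:notations} lists our notation.

\section{Main Results}

We work with the densities \eqref{eq:target} and \eqref{eq:penalized}, and we write $B$ for the closed unit ball. All proofs are in Appendix~\ref{sec:proofs}. Our assumption on the constraint set is that of \citet{GHZ}.

\begin{assum}\label{assump:C}
The set $\cC$ is compact and convex, and $rB\subseteq\cC\subseteq RB$ for some $0<r\le R$.
\end{assum}

Of the potential we ask only that it be bounded near $\cC$ and that some $\pi_\delta$ be well defined.

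\begin{assum}\label{assump:f}
The function $f$ is measurable, $|f|\le M$ on $\{\rho\le r\}$ for some $M<\infty$, and $Z_{\delta_0}<\infty$ for some $\delta_0>0$.
\end{assum}

The hypotheses of \citet[Theorem~2.7]{GHZ} imply Assumption~\ref{assump:f}. Indeed, a continuous $f$ is bounded on the compact set $\{\rho\le r\}$, and any one value of $\delta$ for which \eqref{eq:GHZ:assump} holds can serve as $\delta_0$. Note that $0<Z\le Z_\delta\le Z_{\delta_0}$ for $\delta\le\delta_0$.

\subsection{Coupling $\pi_\delta$ and $\pi$}

Let $p_\delta:=\pi_\delta(\R^d\setminus\cC)$ be the probability that a penalized sample is infeasible. Replacing an infeasible sample by a fresh one from $\pi$ moves it by at most its distance to $\cC$ plus the diameter of $\cC$. The first of these lengths is typically of order $\sqrt\delta$, and the second is paid only with probability $p_\delta$. This gives our main result.

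\begin{theo}\label{thm:main}
Under Assumptions~\ref{assump:C} and~\ref{assump:f}, as $\delta\to0$,
\[
\TV(\pi_\delta,\pi)=p_\delta=\bigO\big(\delta^{1/2}\big)
\qquad\text{and}\qquad
\W_2(\pi_\delta,\pi)=\bigO\big(\delta^{1/4}\big).
\]
In particular, \eqref{eq:GHZ} holds.
\end{theo}

The gain in the exponent has a simple source. We have $D(\pi\|\pi_\delta)=-\log(1-p_\delta)\sim p_\delta$. The W-CKP inequality takes the fourth root of this quantity, whereas the coupling takes its square root.

The coupling can be improved by joining the infeasible sample to its replacement with a path, and advancing the mass that already lies along the path by a short step. This yields the exact order.

\begin{theo}\label{thm:sharp}
Under Assumptions~\ref{assump:C} and~\ref{assump:f}, for every $1\le q<\infty$, as $\delta\to0$,
\[
\W_q(\pi_\delta,\pi)=\Theta\big(\delta^{1/2}\big).
\]
\end{theo}

The constant that our proof gives in this upper bound is exponential in $d$.

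\begin{rema}
The upper bounds in both theorems hold for any measurable penalty $S$ that vanishes on $\cC$ and satisfies $S\ge c\rho^2$ for some $c>0$. After rescaling $\delta$ so that $c=1$, the only change in the proofs is that the equality in \eqref{eq:step1} becomes ``$\le$''. An example is the penalty $\sum_i\max(0,h_i)^2$ of \citet[Section~2.4]{GHZ}, where the $h_i$ are convex, $h=\max_ih_i$ and $\cC=\{h\le0\}$, provided that $h(0)<0$. For $x\notin\cC$, convexity then gives $x/(1+h(x)/|h(0)|)\in\cC$, so that $\rho(x)\le Rh(x)/|h(0)|$.
\end{rema}

\subsection{Penalized Langevin Dynamics}

We now turn to the algorithm, for which $f$ must have a gradient.

\begin{assum}\label{assump:smooth}
The function $f$ is differentiable on $\R^d$, and $\nabla f$ is $L$-Lipschitz.
\end{assum}

The function $S$ is convex, with gradient $2(x-\mathcal P_{\cC}(x))$, where the projection $\mathcal P_{\cC}$ onto $\cC$ is $1$-Lipschitz \citep[see, e.g.,][]{RW}. Hence $V_\delta:=f+S/\delta$ has an $L_\delta$-Lipschitz gradient, with $L_\delta:=L+4/\delta$. Penalized Langevin dynamics is the recursion
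\begin{equation}\label{eq:PLD}
x_{k+1}=x_k-\eta\nabla V_\delta(x_k)+\sqrt{2\eta}\,\xi_{k+1},
\qquad x_0\sim\mathcal N(0,L_\delta^{-1}I_d),
\end{equation}
driven by independent standard Gaussian vectors $\xi_k$. We write $\nu_k$ for the law of $x_k$.

When $\cC$ has flat faces, $S$ fails to be strongly convex even far from $\cC$. However, $S$ is always within $R^2$ of the strongly convex function $\frac12\|x\|^2+2S(x/2)$. This is enough for the next lemma.

\begin{lemm}\label{lem:LSI}
Under Assumptions~\ref{assump:C} and~\ref{assump:smooth}, Assumption~\ref{assump:f} holds with $\delta_0=(L+R^{-2})^{-1}$. For every $\delta\le\delta_0$, the measure $\pi_\delta$ satisfies the log-Sobolev inequality with constant
\[
\lambda:=R^{-2}e^{-1-LR^2}.
\]
\end{lemm}

We combine this with Theorem~\ref{thm:main} and the standard guarantee for the unconstrained Langevin algorithm, which is recalled in Appendix~\ref{sec:LSI}.

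\begin{prop}\label{prop:PLD}
In the setting of Lemma~\ref{lem:LSI}, let $\delta\le\delta_0$ and $0<\varepsilon<1$, and put
$D_0:=1+LR^2+\frac12R^2\|\nabla f(0)\|^2+\frac d2\log(L_\delta R^2)$. If
\[
\eta=\frac{\lambda\varepsilon^2}{8dL_\delta^2}
\qquad\text{and}\qquad
K\ge\frac{8dL_\delta^2}{\lambda^2\varepsilon^2}\log\frac{D_0}{\varepsilon^2},
\]
then $\TV(\nu_K,\pi)\le\varepsilon+p_\delta$. In particular, the choice $\delta=\varepsilon^2$ gives $\TV(\nu_K,\pi)=\bigO(\varepsilon)$ after $K=\tilde\bigO(d/\varepsilon^6)$ iterations.
\end{prop}

The choice $\delta=\varepsilon^4$ returns the count $\tilde\bigO(d/\varepsilon^{10})$ of \citet[Proposition~2.11]{GHZ}, now for the algorithm run on $\cC$ itself.

\begin{rema}
Here, as in \citet{GHZ}, the constant in the final error depends on the problem, and hence on $d$. This cannot be avoided. For $f=0$ and $\cC=B$, the shell $\{0<\rho\le\sqrt\delta\}$ shows that $p_\delta/(1-p_\delta)\ge d\sqrt\delta/e$. An error below $\varepsilon$ uniformly in $d$ therefore requires $\delta$ of order at most $\varepsilon^2/d^2$. At that order the count becomes $\tilde\bigO(d^5/\varepsilon^6)$, which is the order found by \citet{Brosse} for convex $f$.
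\end{rema}

\section{Conclusion}

The constrained target is the penalized target conditioned on feasibility, so the two can be coupled by hand. This proves the approximation theorem of \citet{GHZ} in a few lines and with a better rate, and a refinement of the coupling gives the exact rate. We also removed the regularization of the constraint set from the analysis of penalized Langevin dynamics. We have not revisited the underdamped and stochastic gradient algorithms of that paper. Their analyses add the distance between $\pi_\delta$ and $\pi$ through the triangle inequality, so the bounds above can be substituted for that term.

\begin{thebibliography}{99}\small

\bibitem[Ali et~al.(2026)]{ADW}
P.~Ali, W.~Dong, and X.~Wang.
Penalized nonreversible Langevin for constrained sampling.
arXiv:2609.25381, 2026.

\bibitem[Bakry and \'Emery(1985)]{BE}
D.~Bakry and M.~\'Emery.
Diffusions hypercontractives.
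In \emph{S\'eminaire de Probabilit\'es XIX}, pages 177--206. Springer, 1985.

\bibitem[Bobkov and Ledoux(2000)]{BL}
S.~G. Bobkov and M.~Ledoux.
From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities.
\emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem[Bolley and Villani(2005)]{BV}
F.~Bolley and C.~Villani.
Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 14:331--352, 2005.

\bibitem[Brosse et~al.(2017)]{Brosse}
N.~Brosse, A.~Durmus, \'E.~Moulines, and M.~Pereyra.
Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo.
In \emph{Conference on Learning Theory}, 2017. arXiv:1705.08964.

\bibitem[Carlier et~al.(2008)]{CJS}
G.~Carlier, C.~Jimenez, and F.~Santambrogio.
Optimal transportation with traffic congestion and Wardrop equilibria.
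\emph{SIAM Journal on Control and Optimization}, 47:1330--1350, 2008.

\bibitem[G\"urb\"uzbalaban et~al.(2024)]{GHZ}
M.~G\"urb\"uzbalaban, Y.~Hu, and L.~Zhu.
Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2212.00570.

\bibitem[Holley and Stroock(1987)]{HS}
R.~Holley and D.~Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
\emph{Journal of Statistical Physics}, 46:1159--1194, 1987.

\bibitem[Ma et~al.(2019)]{Ma}
Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion, and M.~I. Jordan.
Sampling can be faster than optimization.
\emph{Proceedings of the National Academy of Sciences}, 116:20881--20885, 2019.

\bibitem[Peyre(2018)]{Peyre}
R.~Peyre.
Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24:1489--1501, 2018.

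\bibitem[Rockafellar and Wets(1998)]{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem[Santambrogio(2009)]{Santambrogio}
F.~Santambrogio.
Absolute continuity and summability of transport densities: simpler proofs and new estimates.
\emph{Calculus of Variations and Partial Differential Equations}, 36:343--354, 2009.

\bibitem[Seo et~al.(2026)]{SCK}
G.~Seo, B.~Choi, and Y.~Kim.
Moreau--Yosida penalization of McKean--Vlasov dynamics: full-flux limits and boundary reaction measures.
arXiv:2610.25025, 2026.

\bibitem[Vempala and Wibisono(2019)]{VW}
S.~S. Vempala and A.~Wibisono.
Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1903.08568.

\bibitem[Villani(2009)]{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Yu et~al.(2024)]{YZY}
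Y.~Yu, S.~Zhang, and L.~Yu.
Randomized midpoint method for log-concave sampling under constraints.
arXiv:2405.15379, 2024 (revised version).

\end{thebibliography}

\appendix

\section{Notations}\label{sec:notations}

We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the volume of a set $A$, and we use the same symbol for a measure and its density. A function $U$ is $\alpha$-strongly convex if $U-\frac\alpha2\|\cdot\|^2$ is convex.

For probability measures $\mu$ and $\nu$, the distance $\W_q(\mu,\nu)$ is the infimum of $(\E\|Y-X\|^q)^{1/q}$ over all couplings $Y\sim\mu$, $X\sim\nu$. We set $\TV(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$ and $D(\nu\|\mu):=\int\log\frac{d\nu}{d\mu}\,d\nu$. Pinsker's inequality states that $\TV(\mu,\nu)^2\le D(\nu\|\mu)/2$.

In error bounds, the constants in $\bigO$ and $\Theta$ may depend on $f$, $\cC$, $d$ and $q$, but not on $\delta$ or $\varepsilon$. In iteration counts, $\tilde\bigO$ hides logarithmic factors and the dependence on $L$ and $R$.

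\section{Log-Sobolev Inequality}\label{sec:LSI}

A probability measure $\mu$ satisfies the log-Sobolev inequality with constant $\alpha>0$, written LSI$(\alpha)$, if
\[
\int u^2\log u^2\,d\mu\le\frac2\alpha\int\|\nabla u\|^2d\mu
\qquad\text{for all smooth $u$ with }\int u^2d\mu=1 .
\]
The following known facts are used only for Lemma~\ref{lem:LSI} and Proposition~\ref{prop:PLD}.

\begin{lemm}\label{lem:known}
Let $\mu\propto e^{-U}$ be a probability measure on $\R^d$.
\begin{enumerate}
\item[(a)] If $U$ is $\alpha$-strongly convex, then $\mu$ satisfies LSI$(\alpha)$ \citep{BE,BL}.
\item[(b)] If $\mu$ satisfies LSI$(\alpha)$ and $0\le U-V\le b$, then the probability measure proportional to $e^{-V}$ satisfies LSI$(\alpha e^{-b})$ \citep{HS}.
\item[(c)] Let $\mu$ satisfy LSI$(\alpha)$, let $\nabla U$ be $\beta$-Lipschitz, and let $0<\eta\le\alpha/(4\beta^2)$. Then the laws $\nu_k$ of the iterates $x_{k+1}=x_k-\eta\nabla U(x_k)+\sqrt{2\eta}\,\xi_{k+1}$ satisfy \citep[Theorem~1]{VW}
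\[
D(\nu_k\|\mu)\le e^{-\alpha\eta k}D(\nu_0\|\mu)+8\eta d\beta^2/\alpha .
\]
\end{enumerate}
\end{lemm}

\section{A Technical Lemma}

The next lemma is used only for Theorem~\ref{thm:sharp}.

\begin{lemm}\label{lem:convex}
Under Assumption~\ref{assump:C}, let $x\in\cC$, $y\in\R^d$ and $a,b\ge0$. If $a\rho(y)\le(1-a-b)r$, then $ay+bx\in\cC$.
\end{lemm}

\section{Technical Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $\delta\le\delta_0/2$, and let $Y\sim\pi_\delta$ and $X\sim\pi$ be independent.

\emph{Step 1: $Y$ is close to $\cC$.} By the definition of $\pi_\delta$,
\begin{equation}\label{eq:step1}
\E\,e^{\rho(Y)^2/(2\delta)}=\frac{Z_{2\delta}}{Z_\delta}\le\frac{Z_{\delta_0}}{Z}.
\end{equation}
Hence $\E\rho(Y)^2=\bigO(\delta)$, and $\mathbb P(\rho(Y)>r)=\bigO(\delta)$ by Markov's inequality.

\emph{Step 2: $Y$ is rarely outside $\cC$.} By convexity, $\{\rho\le t\}=\cC+tB\subseteq\cC+\frac tr\cC=(1+\frac tr)\cC$. Fubini's theorem therefore gives
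\begin{equation}\label{eq:step2}
\int_{\R^d\setminus\cC}e^{-\rho(y)^2/\delta}dy
=\int_0^\infty\big|\{0<\rho\le\sqrt{\delta u}\}\big|\,e^{-u}du
\le|\cC|\int_0^\infty\Big(\big(1+\tfrac{\sqrt{\delta u}}{r}\big)^d-1\Big)e^{-u}du .
\end{equation}
The right-hand side is a polynomial in $\sqrt\delta$ with no constant term. Since $\pi_\delta\le Z^{-1}e^{M}e^{-\rho^2/\delta}$ on $\{\rho\le r\}$, we obtain $p_\delta=\mathbb P(0<\rho(Y)\le r)+\mathbb P(\rho(Y)>r)=\bigO(\sqrt\delta)$.

\emph{Step 3: keep or redraw.} Put $Y':=Y$ if $Y\in\cC$, and $Y':=X$ otherwise. Conditionally on either event $Y'$ has law $\pi$, so $Y'\sim\pi$. Since $\|Y-Y'\|\le\rho(Y)+2R\,\one_{\{Y\notin\cC\}}$,
\begin{equation}\label{eq:step3}
\W_2(\pi_\delta,\pi)^2\le\E\|Y-Y'\|^2\le2\,\E\rho(Y)^2+8R^2p_\delta=\bigO(\sqrt\delta).
\end{equation}
Also $\TV(\pi_\delta,\pi)\le\mathbb P(Y\ne Y')=p_\delta$, and the set $\cC$ attains this value.
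\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Let $X$ and $Y$ be as above. By Theorem~\ref{thm:main}, we may assume that $p_\delta\le1/2$. With $H:=e^M/Z$, we have
\begin{equation}\label{eq:densities}
\pi_\delta\le He^{-\rho^2/\delta}\ \text{ on }\{\rho\le r\},
\qquad
e^{-2M}H\le\pi\le H\ \text{ on }\cC .
\end{equation}

\emph{Step 1: a path from $Y$ to $X$.} Put $\tau:=\min(1,\rho(Y)/r)$ and, for $s\in\R$,
\[
\gamma_s:=\begin{cases}
Y,& s<\tau,\\
(1-s)Y+s^2X,&\tau\le s\le1,\\
X,& s>1.
\end{cases}
\]
Lemma~\ref{lem:convex} with $a=1-s$ and $b=s^2$, for which $1-a-b=s(1-s)$, shows that $\gamma_s\in\cC$ for $\tau\le s\le1$. Thus the occupation measure
\[
m(A):=\E\Big[\one_{\{Y\notin\cC\}}\int_\tau^1\one_A(\gamma_s)\,ds\Big]
\]
is concentrated on $\cC$. Only the event $\{0<\rho(Y)<r\}$ contributes to it.

\emph{Step 2: the occupation measure is small.} We claim that
\begin{equation}\label{eq:occupation}
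m\le\frac h2\,\pi,\qquad\text{where}\quad h:=2\cdot9^de^{2M}\big(p_\delta+\sqrt\delta/r\big)=\bigO(\sqrt\delta).
\end{equation}
For the times $s\ge1/3$, condition on $Y$. The vector $(1-s)Y+s^2X$ then has density at most $s^{-2d}H\le9^dH$. These times therefore contribute at most $9^dHp_\delta$ to the density of $m$.

For the times $s\le1/3$, condition on $X=x$ and substitute $z=(1-s)y+s^2x$. By \eqref{eq:densities}, their conditional contribution to the density at $z$ is at most
\begin{equation}\label{eq:early}
(3/2)^dH\int_0^{1/3}\one_{\{y_s\notin\cC\}}\,e^{-\rho(y_s)^2/\delta}ds,
\qquad y_s:=\frac{z-s^2x}{1-s}.
\end{equation}
For $0\le s<t\le1/3$ we have $y_s=ay_t+bx$, where
\[
a=\frac{1-t}{1-s}\le1,\qquad b=\frac{t^2-s^2}{1-s},\qquad
1-a-b=(t-s)\Big(1-\frac t{1-s}\Big)\ge\frac{t-s}2 .
\]
So by Lemma~\ref{lem:convex}, $y_s\notin\cC$ implies $\rho(y_t)\ge r(t-s)/2$. If the integrand in \eqref{eq:early} is not identically zero, let $s_0$ be the infimum of the $s\in[0,1/3]$ with $y_s\notin\cC$. The integrand vanishes before $s_0$, and $\rho(y_t)\ge r(t-s_0)/2$ after $s_0$. The integral is therefore at most $\int_0^\infty e^{-r^2u^2/(4\delta)}du\le2\sqrt\delta/r$, uniformly in $x$ and $z$.

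Since $2(3/2)^d\le9^d$, the density of $m$ is at most $9^dH(p_\delta+\sqrt\delta/r)$. The lower bound on $\pi$ in \eqref{eq:densities} now gives \eqref{eq:occupation}.

\emph{Step 3: advance along the path by time $h$.} Define a measure on $\R^d\times\R^d$ by
\[
\Gamma(F):=\frac1h\,\E\Big[\one_{\{Y\notin\cC\}}\int_{\tau-h}^{1}\one_F(\gamma_s,\gamma_{s+h})\,ds\Big].
\]
Splitting the integral at $s=\tau$ shows that its first marginal is $\pi_\delta|_{\R^d\setminus\cC}+m/h$. Splitting it at $s=1-h$, and using the independence of $X$ and $Y$, shows that its second marginal is $m/h+p_\delta\pi$. The measure $(1-p_\delta)\pi-m/h$ is nonnegative by \eqref{eq:occupation}. Place it on the diagonal and add it to $\Gamma$. Since $\pi_\delta|_{\cC}=(1-p_\delta)\pi$, the result is a coupling of $\pi_\delta$ and $\pi$.

Almost every pair $(y,x)$ of this coupling satisfies
\begin{equation}\label{eq:displacement}
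\|y-x\|\le4R\big(h+\rho(y)/r\big).
\end{equation}
This is clear on the diagonal, so consider a pair $(\gamma_s,\gamma_{s+h})$ with $\tau-h\le s<1$.
\begin{itemize}
\item If $\rho(Y)<r$, the curve $t\mapsto(1-t)Y+t^2X$ has speed at most $\|Y\|+2\|X\|\le4R$ on $[0,1]$. Both points lie on this curve. Their parameters differ by at most $h$ if $s\ge\tau$, and by at most $h+\tau=h+\rho(\gamma_s)/r$ if $s<\tau$.
\item If $\rho(Y)\ge r$, the pair is $(Y,X)$, and $\|Y-X\|\le\rho(Y)+2R\le3R\rho(Y)/r$.
\end{itemize}
By \eqref{eq:step1}, $(\E\rho(Y)^q)^{1/q}=\bigO(\sqrt\delta)$. Taking $L^q$ norms in \eqref{eq:displacement} gives $\W_q(\pi_\delta,\pi)=\bigO(\sqrt\delta)$.

\emph{Step 4: the lower bound.} The function $\phi(x):=\mathrm{dist}(x,\R^d\setminus\cC)$ is $1$-Lipschitz, vanishes outside $\cC$, and is positive in the interior of $\cC$. Hence
\[
\W_q(\pi_\delta,\pi)\ge\W_1(\pi_\delta,\pi)\ge\int\phi\,d\pi-\int\phi\,d\pi_\delta=p_\delta\int\phi\,d\pi,
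\]
and the last integral is a positive constant. The set $(1+\sqrt\delta/R)\cC\setminus\cC$ has volume at least $d|\cC|\sqrt\delta/R$, and $\rho\le\sqrt\delta$ on it. For $\delta\le r^2$, it follows that $p_\delta\ge e^{-M-1}d|\cC|\sqrt\delta/(RZ_{\delta_0})$.
\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:LSI}}

By the parallelogram law, $\|x-c\|^2+\|c\|^2=\frac12\|x\|^2+2\|x/2-c\|^2$. Minimizing over $c\in\cC$ gives
\[
T(x):=\min_{c\in\cC}\big(\|x-c\|^2+\|c\|^2\big)=\tfrac12\|x\|^2+2S(x/2).
\]
The first expression shows that $0\le T-S\le R^2$, and the second shows that $T$ is $1$-strongly convex. Let $\kappa:=L+R^{-2}$ and $\delta\le1/\kappa$. Since $f+\frac L2\|\cdot\|^2$ and $S$ are convex, the function
\[
U:=f+\kappa T+(1/\delta-\kappa)S=V_\delta+\kappa(T-S)
\]
is $R^{-2}$-strongly convex, and $0\le U-V_\delta\le1+LR^2$. In particular $Z_\delta<\infty$. As $f$ is continuous, Assumption~\ref{assump:f} holds. Parts (a) and (b) of Lemma~\ref{lem:known} give the log-Sobolev inequality.
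\hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:PLD}}

We first bound the initial divergence. Let $g:=\nabla f(0)=\nabla V_\delta(0)$. The previous proof gives $S/\delta\ge\kappa S\ge\kappa(\frac12\|x\|^2-R^2)$. Together with the smoothness of $f$ and of $V_\delta$, this yields
\[
\frac{\|x\|^2}{2R^2}-\kappa R^2\le V_\delta(x)-f(0)-\langle g,x\rangle\le\frac{L_\delta}2\|x\|^2 .
\]
Let $c_d:=\int_{\R^d}e^{-\|x\|^2/2}dx$, so that $\nu_0(x)=c_d^{-1}L_\delta^{d/2}e^{-L_\delta\|x\|^2/2}$. The left inequality gives
\[
Z_\delta\le c_dR^d\exp\big(-f(0)+\kappa R^2+\tfrac12R^2\|g\|^2\big).
\]
The right inequality then gives $\log(\nu_0(x)/\pi_\delta(x))\le D_0+\langle g,x\rangle$. Since $\nu_0$ is centered, $D(\nu_0\|\pi_\delta)\le D_0$.

Now apply Lemma~\ref{lem:known}(c) to \eqref{eq:PLD}, with $\alpha=\lambda$ and $\beta=L_\delta$. For the stated $\eta$ and $K$,
\[
D(\nu_K\|\pi_\delta)\le e^{-\lambda\eta K}D_0+8\eta dL_\delta^2/\lambda\le2\varepsilon^2 .
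\]
Pinsker's inequality gives $\TV(\nu_K,\pi_\delta)\le\varepsilon$, and so $\TV(\nu_K,\pi)\le\varepsilon+p_\delta$. For $\delta=\varepsilon^2$ we have $L_\delta=L+4\varepsilon^{-2}$, and $p_\delta=\bigO(\varepsilon)$ by Theorem~\ref{thm:main}.
\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:convex}}

The hypothesis forces $1-a-b\ge0$. Since $y\in\cC+\rho(y)B$ and $rB\subseteq\cC$, convexity gives
\[
ay+bx\in a\cC+b\cC+(1-a-b)rB\subseteq\cC .
\]
\hfill$\Box$

\end{document}
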